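# On-Average Stability Suffices: Private Prediction at Additive Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Thakkar and Thakurta showed that a learner which is uniformly stable after shuffling is on-average stable. They also privatized the soft predictions of any on-average stable learner, multiplying its sample size $n$ by about $\sqrt T/\epsilon$, where $T$ counts the queries on which the learner is not confident.

We ask whether their first result has a converse, and show that it does. Every learner that is on-average stable at the usual rate $O(1/n)$ can be approximated, to any fixed accuracy, by an $O(1/n)$-*uniformly* stable learner on $O(n)$ examples. Consequently the cost of privacy is additive: $\tilde\Theta(n+\sqrt T/\epsilon)$ examples are necessary and sufficient. We give the conversion for general stability and accuracy parameters. Its stability is optimal up to a constant, and the exponent in its sample overhead cannot be lowered.

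The optimal conversion makes exponentially many calls to the learner, and polynomially many calls provably do not suffice. For a single query, we determine up to logarithmic factors the sample complexity achievable with polynomially many calls.

## 1 Introduction

Let $\mathcal B$ be a learner that maps a sample $S$ of $n$ examples to a soft-label classifier $h_S:\mathcal X\to[0,1]$. Given $N$ private examples from an unknown distribution $P$, we want to answer queries $x_1,\dots,x_m$ under differential privacy. The answer to $x$ should be close to the learner's expected prediction
$$\mu_x(P)=\mathbb E_{S\sim P^n}\,h_S(x).$$

The known cost of this task depends on the kind of stability that $\mathcal B$ has. If replacing one example *never* moves a prediction by more than $\alpha$ (uniform stability), one can train once and add noise [DF18]. Bassily, Thakkar and Thakurta [BTT18] assume only that a *random* replacement moves it by $\alpha$ in root mean square (on-average stability). They train on about $\sqrt T/\epsilon$ disjoint samples, where $T$ is the number of queries whose expected prediction is not near $0$ or $1$.

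The two assumptions differ. The square root of the empirical frequency of an event is $O(1/n)$-on-average stable, yet one example can move it by $1/\sqrt n$. Shuffling does not help, so the literal converse of [BTT18, Theorem 2] is false. We ask about the approximate converse:

> Does every on-average stable learner make nearly the same predictions as some uniformly stable learner with comparable stability and sample size?

**Algorithmic idea:** The analysis in [BTT18] uses on-average stability only at the true distribution, to bound a variance. The definition, however, quantifies over *all* distributions. These include the empirical distribution of the private dataset and of each of its subsets. We therefore train on samples drawn with replacement from those distributions, and combine the results by a min-max over deletions.

**Our Techniques:** Sampling with replacement creates about $n^2/N$ repeated examples, which a learner can detect. Avoiding them would require $N\gg n^2$. We show that a learner with small variance under every distribution cannot react strongly to repeats, so $N\gg n$ is enough. The proof writes the jackknife correction of the bagged predictor as a covariance with the number of unsampled records. For our main lower bound, we construct a learner that interpolates a polynomial from its restrictions to hyperplanes. It is stable under every distribution, but a few well-chosen deletions erase all evidence of its prediction.

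### 1.1 Our Contributions

For an $\alpha$-on-average stable learner and a target accuracy $\eta$, put
$$\kappa=(\alpha n/\eta)^2 .$$
We consider $1\le\kappa\le n$. The rate $\alpha=O(1/n)$ with fixed $\eta$ gives $\kappa=O(1)$. The accuracy $\eta\approx\alpha\sqrt n$ studied in [BTT18] gives $\kappa\approx n$. Our lower bounds assume that $\kappa$ exceeds an absolute constant.

**A converse for on-average stability.**

**Informal Theorem 1.1** (Corresponding to Theorems 3.3, 5.1 and 5.3). *From $N\gtrsim\kappa n$ examples one can compute an $O(\kappa\eta/N)$-uniformly stable predictor that, for each $x$, is within $O(\eta)$ of $\mu_x(P)$ with high probability. The stability is optimal up to a constant. The requirement $N\gtrsim\kappa n$ cannot be weakened to $N\gtrsim\kappa^{1-c}n$ for any fixed $c>0$.*

**Soft-label queries at additive cost.**

**Informal Theorem 1.2** (Corresponding to Theorems 4.1, 4.2 and 5.1). *Suppose $\mu_x(P)$ is within $\nu$ of $0$ or $1$ for all but $T$ of the $m$ queries. Then $\tilde O\big(\kappa(n+\sqrt T/\epsilon)\big)$ examples suffice to answer all queries privately with error $\nu/2+O(\eta)$. In the worst case, $\Omega(n+\kappa\sqrt T/\epsilon)$ examples are necessary.*

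The bounds match up to logarithms when $\kappa=O(1)$, and for every $\kappa$ when $\sqrt T/\epsilon\ge n$. Taking $\kappa\approx n$ shows that [BTT18, Theorem 5.14] is optimal at its own accuracy. We do not need its "consistent randomization" hypothesis.

**The price of efficiency.**

**Informal Theorem 1.3** (Corresponding to Theorems 4.3 and 6.1). *With polynomially many calls to the learner, $\tilde O(\kappa n+\sqrt{\kappa nT}/\epsilon)$ examples suffice. For one query, the optimal sample complexity of such black-box algorithms is*
$$\tilde\Theta\Big(n\min\{\kappa,1/\epsilon\}+\sqrt{\kappa n}/\epsilon\Big).$$

For $\kappa=O(1)$, omitting logarithms, the results compare as follows.

| Method | Private examples |
|---|---|
| Disjoint samples and histograms [BTT18] | $n\sqrt T/\epsilon$ |
| Disjoint samples and private averaging [TCK+22], for $m=T$ | $(n+\sqrt{nT})/\epsilon$ |
| Theorem 4.3 (polynomially many calls) | $n+\sqrt{nT}/\epsilon$ |
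| Theorem 4.2 (optimal) | $n+\sqrt T/\epsilon$ |

At constant $\epsilon$ and with $\tilde O(n)$ examples, the first method handles polylogarithmic $T$ and the second handles $T\approx n$. The last handles $T\approx n^2$.

We do not determine the unrestricted sample complexity when $1\ll\kappa\ll n$ and $\sqrt T/\epsilon\ll n$. Also, our converse concerns predictions. Whether it holds for parameter vectors, without dependence on the dimension, remains open.

### 1.2 Comparison with Relevant Prior Work

**Sub-sample and aggregate:** The algorithm of [BTT18] follows the framework of [NRS07]. At coarser accuracy it can be improved with later aggregation tools. After median boosting, the prediction vectors from disjoint samples on a batch of $T$ queries have Euclidean diameter $O(\alpha\sqrt{nT})$. Averaging them with FriendlyCore [TCK+22] takes $\tilde O((n+\sqrt{\kappa nT})/\epsilon)$ examples. This is the best bound we know how to derive from prior work for general on-average stable learners. Improvements of a different kind are known for specific learning problems [DF18, DaF20] and for monotone statistics [BLMS26].

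**Black-box privacy:** Low-sensitivity surrogates can be built by evaluating a function on subsets of its input [CD20, LRSS25], and our min-max formula is a variant of that idea. Such methods are accurate if the function is well behaved on *all* large subsets. Steinke and Steinke [SS26] obtain an additive sample cost by a union bound, assuming that the estimator's failure probability is exponentially small in $1/\epsilon$. We derive the required behavior from a second-moment condition. Hidden sets of records, which we use in Section 6, also underlie the query lower bounds in [SS26]. Our lower bound applies even if privacy is required only for stable learners.

**Bagging and the bootstrap:** Bagging [Bre96] makes any bounded learner stable in an average-case sense [SBW24]. We start from an average-case guarantee and reach a worst-case one. Trade-offs between stability and accuracy in particular estimation problems are studied in [CLB26]. The difficulty that ties cause for resampling is classical [BGZ97]. The first bound in Lemma 3.1 is an integrated Cramér–Rao inequality.

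**Lower-bound tools:** Theorem 5.1 uses the standard fingerprinting argument [BUV14, BSU17]. Blanc and Valiant [BV24] separate adaptive from oblivious deletions through support-size estimation, where the evidence lies in a few collisions. Theorem 5.3 also exploits scarce collisions, together with a multivariate form of secret sharing [Sha79]. The new difficulty is that the learner must be stable under every distribution.

## 2 Background and Preliminaries

Records lie in a universe $U$. Any universe can be viewed as a set of labeled examples by attaching a dummy label. Two datasets in $U^N$ are *neighbors* if they differ in one entry. We write $\hat P_D$ for the empirical distribution of $D$, and $D^{-A}$ for $D$ with the positions in $A$ deleted. Throughout, $n\ge2$, $T\ge1$, $\epsilon\le1$ and $\beta,\delta\le1/2$. Logarithms are natural and all maps are measurable.

**Definition 2.1** (Differential privacy). An algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. For an interactive algorithm, $M(D)$ denotes the transcript with an arbitrary adaptive analyst.

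**Definition 2.2** (On-average stability [BTT18]). A possibly randomized learner $\mathcal B$ is $\alpha$-on-average stable if, for every distribution $P$ and every $x$,
$$\frac1n\sum_{j=1}^n\mathbb E\,\big(h_S(x)-h_{S^{(j)}}(x)\big)^2\le\alpha^2 .$$
Here $S\sim P^n$, and $S^{(j)}$ is $S$ with entry $j$ redrawn independently from $P$.

**Definition 2.3** (Uniform stability). A deterministic predictor $D\mapsto g_D$ is $\Delta$-uniformly stable if $|g_D(x)-g_{D'}(x)|\le\Delta$ for all neighbors $D,D'$ and all $x$.

When $x$ is fixed, let $f(S)$ be the expectation of $h_S(x)$ over the learner's coins, and write $\mu(P)=\mu_x(P)=\mathbb E_{P^n}f$. Set $\sigma=\alpha\sqrt n$, so that $\sigma\sqrt n=\eta\sqrt\kappa$. Jensen's inequality and the Efron–Stein inequality [Ste86] give
$$\operatorname{Var}_{S\sim P^n}f(S)\le\sigma^2\qquad\text{for every }P. \tag{1}$$
Our upper bounds use on-average stability only through (1).

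### 2.1 The Sparse Vector Technique

**Lemma 2.4** ([DR14, Chapter 3]). *Consider adaptively chosen real queries of sensitivity $\Delta$.*

1. *Add $\mathsf{Lap}(2\Delta/\epsilon_0)$ to a threshold and $\mathsf{Lap}(4\Delta/\epsilon_0)$ to each query. Reporting which noisy query first reaches the noisy threshold is $(\epsilon_0,0)$-differentially private.*
2. *Releasing one query with noise $\mathsf{Lap}(\Delta/\epsilon_0)$ is $(\epsilon_0,0)$-differentially private.*
3. *If $\epsilon_0=\epsilon/\sqrt{32T\log(2/\delta)}$, an adaptive composition of at most $4T$ such mechanisms is $(\epsilon,\delta/2)$-differentially private.*

## 3 Boosting On-Average Stability to Uniform Stability

Fix a query $x$. We first establish two consequences of (1), and then give the conversion.

### 3.1 The Bagged Predictor

**Lemma 3.1.** *If $P$ and $Q$ have total variation distance $\tau$, then*
$$|\mu(P)-\mu(Q)|\le\min\{\pi\sigma\sqrt{n\tau},\ 8\sigma n\tau\}.$$

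*Proof.* For a distribution $R$ and any $z\in U$, let $\psi_{R,j}(z)$ be the expectation of $f-\mu(R)$ when entry $j$ equals $z$ and the other entries are drawn from $R$. Put $\psi_R=\sum_j\psi_{R,j}$. Along the path $P_t=(1-t)P+tQ$,
$$\frac{d}{dt}\mu(P_t)=\int\psi_{P_t}\,d(Q-P). \tag{2}$$

Under $R^n$, the variables $\psi_{R,j}(S_j)$ are projections of $f-\mu(R)$ onto mutually orthogonal subspaces. So (1) gives $\sum_j\|\psi_{R,j}\|^2_{L^2(R)}\le\sigma^2$, and hence $\|\psi_R\|_{L^2(R)}\le\sigma\sqrt n$.

Let $p_t$ be the density of $P_t$ with respect to $P+Q$. Where $p_1>p_0$ we have $p_t\ge t(p_1-p_0)$. Where $p_0>p_1$ we have $p_t\ge(1-t)(p_0-p_1)$. Therefore
$$\int\frac{(p_1-p_0)^2}{p_t}\le\frac\tau t+\frac\tau{1-t}=\frac{\tau}{t(1-t)}.$$
By Cauchy–Schwarz, (2) has absolute value at most $\sigma\sqrt{n\tau/(t(1-t))}$. Integrating over $t$ gives the first bound.

For the second, fix $R$ and $z$. Draw $S\sim R^n$ and overwrite each entry by $z$ independently with probability $1/n$. The result is an i.i.d. sample from a distribution $R'$. The events "no entry is overwritten" and "exactly one entry is overwritten" each have probability at least $1/4$. By (1) applied to $R'$, the conditional mean of $f$ on either event is within $2\sigma$ of $\mu(R')$. These conditional means are $\mu(R)$ and $\mu(R)+\psi_R(z)/n$. Thus $|\psi_R(z)|\le4\sigma n$ for every $z$, and (2) has absolute value at most $8\sigma n\tau$. ∎

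Define the *bagged predictor* $\mathsf{bag}(D)=\mu(\hat P_D)$. It is the mean prediction of $\mathcal B$ on $n$ draws with replacement from $D$. For the empty dataset, let $\hat P_D$ be any fixed distribution. By Lemma 3.1, $\mathsf{bag}$ is $(8\sigma n/N)$-uniformly stable on $U^N$.

**Lemma 3.2** (Accuracy of the bootstrap). *For every $P$ and every $N\ge2n$,*
$$\big|\mathbb E_{D\sim P^N}\mathsf{bag}(D)-\mu(P)\big|\le4\sigma n/\sqrt N.$$
*If $N\ge100\kappa n\log(2/\beta)$, then $|\mathsf{bag}(D)-\mu(P)|\le\eta$ with probability at least $1-\beta$.*

*Proof.* Fix any $Y\in U^M$ with $M>2n$. Draw $n$ independent uniform indices from $[M]$. Let $S$ be the corresponding records, and let $Z$ count the indices in $[M]$ that are never drawn. Conditioned on $i$ not being drawn, the mean of $f(S)$ is $\mathsf{bag}(Y^{-\{i\}})$. Each $i$ is missed with the same probability, so
$$\frac1M\sum_{i=1}^M\mathsf{bag}(Y^{-\{i\}})-\mathsf{bag}(Y)=\frac{\mathbb E[f(S)Z]}{\mathbb EZ}-\mathbb Ef(S)=\frac{\operatorname{Cov}(f(S),Z)}{\mathbb EZ}. \tag{3}$$

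Since $S\sim\hat P_Y^{\,n}$, (1) gives $\operatorname{Var}f(S)\le\sigma^2$. Redrawing one index changes $Z$ by at most $1$. It changes $Z$ only if the old or the new index equals one of the others, which has probability at most $2n/M$. Efron–Stein then gives $\operatorname{Var}Z\le n^2/M$. Also $Z\ge M-n\ge M/2$. So (3) has absolute value at most $2\sigma nM^{-3/2}$.

Let $F(M)=\mathbb E_{Y\sim P^M}\mathsf{bag}(Y)$. Averaging (3) over $Y$ gives $|F(M-1)-F(M)|\le2\sigma nM^{-3/2}$. Moreover $F(M)\to\mu(P)$, because $f$ is bounded and the indices are distinct with probability tending to $1$. Summing over $M>N$ proves the first claim.

By McDiarmid's inequality, with probability at least $1-\beta$ the value $\mathsf{bag}(D)$ is within $8\sigma n\sqrt{\log(2/\beta)/(2N)}$ of its mean. The total error is then at most
$$10\sigma n\sqrt{\log(2/\beta)/N}=10\eta\sqrt{\kappa n\log(2/\beta)/N}\le\eta.\qquad∎$$

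### 3.2 The Conversion

When $\alpha=1/n$ and $N=O(n)$, bagging alone guarantees only stability $O(1/\sqrt n)$. To reach $O(1/n)$, we use the fact that the effect of deleting $j$ records is bounded in terms of $\sqrt j$.

> **Algorithm 1.** $\mathcal A_{\sf unif}$: Uniformly stable predictor
>
> **Input:** dataset $D\in U^N$, learner $\mathcal B$, query $x$, parameters $\eta,\kappa$.
>
> 1. Set $\lambda\leftarrow3\kappa\eta/N$.
> 2. Compute
> $$\min_{A\subseteq[N]}\ \max_{A\subseteq A'\subseteq[N]}\Big\{\mathsf{bag}(D^{-A'})+2\lambda|A|-\lambda|A'|\Big\}.$$
> 3. Output this value, clipped to $[0,1]$, as $G_D(x)$.

**Theorem 3.3** (Guarantees for $\mathcal A_{\sf unif}$). *For every learner $\mathcal B$, the predictor $G$ is $(6\kappa\eta/N)$-uniformly stable. If $\mathcal B$ is $\alpha$-on-average stable and $N\ge100\kappa n\log(2/\beta)$, then for every $P$ and $x$,*
$$\Pr_{D\sim P^N}\big[\,|G_D(x)-\mu_x(P)|\le2\eta\,\big]\ge1-\beta.$$

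*Proof.* Clipping harms neither claim, so we ignore it. Let $D,D'$ differ in position $i$, and let $A$ attain the minimum for $D$. Use $A\cup\{i\}$ for $D'$. The inner maximum now ranges over a subfamily of the original sets $A'$, and $D^{-A'}=D'^{-A'}$ for each of them. The term $2\lambda|A|$ grows by at most $2\lambda$. Thus $G_{D'}(x)\le G_D(x)+2\lambda$, and stability follows by symmetry.

For every $D$ and $A$, the empirical distributions of $D$ and $D^{-A}$ are within total variation distance $|A|/N$. Lemma 3.1 and the AM–GM inequality give
$$|\mathsf{bag}(D^{-A})-\mathsf{bag}(D)|\le\pi\eta\sqrt{\kappa|A|/N}\le\eta+\lambda|A|.$$
Choosing $A=\emptyset$ in the minimum shows $G_D(x)\le\mathsf{bag}(D)+\eta$. Choosing $A'=A$ in the maximum shows $G_D(x)\ge\mathsf{bag}(D)-\eta$. Lemma 3.2 completes the proof. ∎

## 4 Privately Answering Soft-Label Queries

Given a uniformly stable predictor, we can follow [BTT18] in charging only for queries that are not confident. In this section $\nu\le1/4$ and $\eta\le1/40$, and
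$$\epsilon_0=\frac{\epsilon}{\sqrt{32T\log(2/\delta)}},\qquad k=\frac8{\epsilon_0}\log\frac{32m}{\beta\delta}=\tilde O\Big(\frac{\sqrt T}\epsilon\Big),\qquad\Delta=\frac\eta k.$$

> **Algorithm 2.** $\mathcal A_{\sf soft}$: Private soft labels
>
> **Input:** dataset $D$, predictor $g$, online queries $x_1,\dots,x_m$.
>
> 1. Set $\hat w\leftarrow\nu+4\eta+\mathsf{Lap}(2\Delta/\epsilon_0)$.
> 2. For each query $x$, let $v\leftarrow g_D(x)$.
>    - (a) If $\min\{v,1-v\}+\mathsf{Lap}(4\Delta/\epsilon_0)<\hat w$, output $\nu/2$ when $v<1/2$ and $1-\nu/2$ otherwise.
>    - (b) Otherwise, output $v+\mathsf{Lap}(\Delta/\epsilon_0)$ and redraw $\hat w$. Halt once this branch has been used $T+1$ times.

The algorithm draws at most $4m$ Laplace variables. By the choice of $k$, with probability at least $1-\beta\delta/8$ they all have absolute value at most $\eta/2$. Call this event $\mathcal E$.

**Theorem 4.1** (Privacy guarantee for $\mathcal A_{\sf soft}$). *If the predictor used in each round is $\Delta$-uniformly stable, then $\mathcal A_{\sf soft}$ is $(\epsilon,\delta)$-differentially private.*

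*Proof.* Fix neighbors $D,D'$. Let $M$ be the variant that, on any input, chooses between $\nu/2$ and $1-\nu/2$ using the fixed dataset $D$. It post-processes at most $2(T+1)\le4T$ mechanisms from Lemma 2.4, so it is $(\epsilon,\delta/2)$-differentially private.

On input $D$, the variant coincides with $\mathcal A_{\sf soft}$. On input $D'$, the two coincide under $\mathcal E$. Indeed, branch (a) then implies $\min\{v,1-v\}<\nu+5\eta\le3/8$, so $g_D(x)$ and $g_{D'}(x)$ lie on the same side of $1/2$. Hence, for every event $E$,
$$\Pr[\mathcal A_{\sf soft}(D)\in E]\le e^\epsilon\big(\Pr[\mathcal A_{\sf soft}(D')\in E]+\delta/8\big)+\delta/2.$$
The claim follows since $e^\epsilon\le4$. ∎

**Theorem 4.2** (Utility guarantee for $\mathcal A_{\sf soft}$). *Run $\mathcal A_{\sf soft}$ with $g=G$ and*
$$N\ge100\kappa n\log(4m/\beta)+6\kappa k.$$
*The algorithm is $(\epsilon,\delta)$-differentially private for every learner. Suppose further that $\mathcal B$ is $\alpha$-on-average stable, $D\sim P^N$, and $x_1,\dots,x_m$ are fixed queries, at most $T$ of which have $\mu_x(P)\in(\nu,1-\nu)$. Then, with probability at least $1-\beta$, every query is answered within $\nu/2+7\eta$ of $\mu_x(P)$.*

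*Proof.* Since $6\kappa\eta/N\le\Delta$, privacy follows from Theorems 3.3 and 4.1. With probability at least $1-\beta$, the event $\mathcal E$ holds and $|v-\mu_x(P)|\le2\eta$ for all $m$ queries. Condition on this.

A query with $\mu_x(P)\notin(\nu,1-\nu)$ has $\min\{v,1-v\}\le\nu+2\eta$, so it takes branch (a). The algorithm therefore does not halt early. In branch (a), $\mu_x(P)$ is within $\nu+7\eta$ of the endpoint nearer to $v$, so the error is at most $\nu/2+7\eta$. In branch (b), the error is at most $3\eta$. ∎

Algorithm 1 takes exponential time. Plain bagging gives an efficient alternative, whose privacy relies on the stability assumption.

**Theorem 4.3** (An efficient variant). *Let $\mathcal B$ be $\alpha$-on-average stable and let*
$$N\ge100\kappa n\log(4m/\beta)+24k\sqrt{\kappa n}.$$
*There is an $(\epsilon,2\delta)$-differentially private algorithm that makes $O\big((k/\eta)^2\log(m/(\beta\delta))\big)$ calls to $\mathcal B$ per query and achieves the accuracy of Theorem 4.2 with probability at least $1-2\beta$.*

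*Proof.* Here $\mathsf{bag}$ is $(\Delta/3)$-uniformly stable, since $8\sigma n/N=8\eta\sqrt{\kappa n}/N$. Run $\mathcal A_{\sf soft}$, taking $v$ to be the average prediction over fresh bootstrap samples and fresh coins. By Hoeffding's inequality, all these averages are within $\Delta/3$ of their means except with probability $\beta\delta/4$.

For the analysis, project each average onto the interval of radius $\Delta/3$ around $\mathsf{bag}(D)$. For fixed sampling indices and coins, the projected value is $\Delta$-uniformly stable. It is within $2\eta$ of $\mu_x(P)$ whenever $\mathsf{bag}(D)$ is within $\eta$. So the two preceding proofs apply to the projected algorithm. On every input, its transcript is within total variation distance $\beta\delta/4$ of the real one. ∎

## 5 Sample Complexity Lower Bounds

Call an algorithm *$\eta$-accurate* for a learner and a list of queries if, for every $P$, on input $D\sim P^N$ all its answers are within $\eta$ of $\mu_x(P)$ with probability at least $0.9$. In this section the algorithm may depend arbitrarily on the learner.

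All the learners we construct are deterministic and symmetric. Writing $S'=S^{(1)}$, it therefore suffices to check, for every $P$, that
$$\mathbb E(f(S)-f(S'))^2=2\,\mathbb E(f(S')-f(S))_+^2\le\alpha^2=\kappa\eta^2/n^2 .$$

### 5.1 Optimality of the Stability and Privacy Terms

**Theorem 5.1.** *Let $\eta\le1/20$ and $1600\le\kappa\le n$.*

1. *For some $\alpha$-on-average stable learner and one query, every $\eta$-accurate, $\Delta$-uniformly stable predictor has $\Delta=\Omega(\kappa\eta/N)$.*
2. *If $\delta\le\epsilon/\sqrt T$, then for some $\alpha$-on-average stable learner and $T$ queries, every $\eta$-accurate, $(\epsilon,\delta)$-differentially private algorithm has $N=\Omega(n+\kappa\sqrt T/\epsilon)$.*

*Proof.* Let $U=\{0,1\}^T$, $s=\lceil800n/\kappa\rceil$ and $\rho=s/n\le801/\kappa$. Let $c_\ell(S)$ count the entries of $S$ whose $\ell$-th bit is $1$, and set
$$h_S(x_\ell)=20\eta\min\{1,c_\ell(S)/s\}.$$
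Redrawing entry $1$ lowers this value only if that entry has bit $1$ and $c_\ell(S)\le s$. By symmetry, this has probability at most $s/n$. The mean squared change is thus at most $2(20\eta/s)^2s/n\le\alpha^2$.

Suppose bit $\ell$ has mean $\rho p_\ell$, where $p_\ell\in[0,1]$. Then $\mathbb E(c_\ell-s)_+\le\frac12\sqrt{\operatorname{Var}c_\ell}\le\frac12\sqrt s$. Since $s\ge800$,
$$p_\ell-0.02\le\mu_{x_\ell}(P)/(20\eta)\le p_\ell. \tag{4}$$

*Part 1.* Take $T=1$ and compare $p_1=0$ with $p_1=1$. The two datasets differ in $\rho N$ entries in expectation. An accurate predictor's values on them differ by at least $17\eta$ with probability at least $0.8$. So $\Delta\rho N\ge13\eta$.

*Part 2, the term $\kappa\sqrt T/\epsilon$.* Draw $p$ uniformly from $[0,1]^T$. Independently for each $i$, draw $y_i\sim\prod_\ell\mathrm{Ber}(p_\ell)$ and $\xi_i\sim\mathrm{Ber}(\rho)$, and let record $i$ be $\xi_iy_i$. Let $\hat p_\ell$ be the $\ell$-th answer divided by $20\eta$ and clipped to $[0,1]$. By (4) and accuracy, $\mathbb E[\,|\hat p_\ell-p_\ell|\mid p\,]\le0.19$.

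Put $\Phi_i=\sum_\ell\hat p_\ell(y_{i\ell}-p_\ell)$. Differentiating the law of the $y_i$ and integrating by parts gives
$$\sum_i\mathbb E\Phi_i=\sum_\ell\mathbb E\Big[p_\ell(1-p_\ell)\frac{\partial}{\partial p_\ell}\mathbb E[\hat p_\ell\mid p]\Big]=\sum_\ell\mathbb E[(2p_\ell-1)\hat p_\ell]\ge T\Big(\frac16-\frac{0.19}2\Big)\ge\frac T{14}.$$

Given $\xi_i=0$, the mean of $\Phi_i$ is zero. Given $\xi_i=1$, let $\Phi_i'$ be the same statistic, with $\hat p$ computed after replacing record $i$ by $0$. Then $\mathbb E\Phi_i'=0$ and $\mathbb E|\Phi_i'|\le\sqrt T/2$. Both statistics are bounded by $T$. Applying privacy to their positive and negative parts gives
$$\mathbb E[\Phi_i\mid\xi_i=1]\le(e^\epsilon-e^{-\epsilon})\sqrt T/4+2\delta T\le3\epsilon\sqrt T.$$
Hence $N\ge\sqrt T/(42\rho\epsilon)$.

*Part 2, the term $n$.* Let $U=\mathbb F^2$ for a sufficiently large finite field, and let $d=\lfloor n/4\rfloor$. Let $f(S)$ be $6\eta$ times the largest fraction of $S$ that lies on the graph of one polynomial of degree less than $d$. One replacement moves $f$ by at most $6\eta/n\le\alpha$.

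The uniform distribution on such a graph has $\mu=6\eta$. The uniform distribution on $\mathbb F^2$ has $\mu\le2\eta$. If the polynomial is uniformly random and $N\le d$, the two dataset distributions agree whenever the first coordinates are distinct. So accuracy requires $N>d$. Using whichever of the two learners gives the larger bound proves Part 2. ∎

### 5.2 Optimality of the Sample Overhead

One might hope to replace the term $\kappa n$ by $n$ through a better resampling scheme. We now show that no method can do so.

For $W\subseteq U$ and a sequence $S$, define the number of *defects*
$$d_W(S)=(\text{length of }S)-(\text{number of distinct elements of }W\text{ in }S).$$
Call a position *redundant* if its entry lies outside $W$ or also occurs elsewhere in $S$. We use three elementary properties.

- Defects are superadditive under concatenation. In particular, they cannot increase on passing to a subsequence.
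- One replacement changes $d_W$ by at most $1$, and can lower it only at a redundant position.
- At most $2d_W(S)$ positions are redundant.

**Lemma 5.2.** *For each $r\ge2$ there is $c_r\in(0,1)$ with the following property. Let $W$ be partitioned into $B\ge n$ bins, some possibly empty. Call $r$ distinct elements of one bin a certificate. For every $P$ and every $n'\ge3n/4$,*
$$\Pr_{S\sim P^{n'}}\Big[d_W(S)\le\frac{c_rn^2}B\text{ and }S\text{ contains no certificate}\Big]\le3\exp\Big(-\frac{c_rn^r}{B^{r-1}}\Big).$$

*Proof.* The event passes to prefixes, and a Poisson variable of mean $n/2$ is at most $n'$ with probability at least $1/3$. So, at the cost of a factor $3$, we may assume that the sample size has this Poisson distribution.

Put $\tau=n/(8B)$. The bins and $U\setminus W$ divide the sample into $B+1$ independent Poisson samples, with total mean $4B\tau$. Write each as a superposition of independent *cells* of mean size $\tau$ and a remainder of mean size less than $\tau$. The entries of a cell are i.i.d. from $P$ conditioned on the corresponding part. There are at least $4B-(B+1)\ge2B$ cells.

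Call a cell *diffuse* if it belongs to a bin and two draws from that bin coincide with probability at most $1/r^2$. In a diffuse cell, $r$ draws are distinct with probability at least $1/2$. Such a cell therefore contains a certificate with probability at least $\tau^r/(6\,r!)$. Every other cell has a defect with probability at least $\tau^2/(6r^2)$.

If at least $B$ cells are diffuse, the probability of no certificate is at most $\exp(-B\tau^r/(6\,r!))$. Otherwise, $d_W$ stochastically dominates a binomial variable of mean $M=B\tau^2/(6r^2)$, so $\Pr[d_W\le M/2]\le e^{-M/8}$. Since $n^2/B\ge n^r/B^{r-1}$, both cases give the claim for a small enough $c_r$. ∎

**Theorem 5.3.** *Fix $r\ge3$. Let $n$ be sufficiently large, $\kappa=n^{1/(r-1)}$ and $\eta\le1/4$. For some $\alpha$-on-average stable learner and one query:*

1. *Every $\eta$-accurate, $\Delta$-uniformly stable predictor has $\Delta=\Omega_r\big(\eta(n/N)^r/\log n\big)$.*
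2. *Every $\eta$-accurate, $(\epsilon,\delta)$-differentially private algorithm with $\delta\le\epsilon$ has $N=\Omega_r\big(n(\epsilon\log n)^{-1/r}\big)$.*

Since $n/\kappa=\kappa^{r-2}$, Part 1 shows that stability $O(\kappa\eta/N)$ requires $N=\tilde\Omega(\kappa^{1-1/(r-1)}n)$. In Part 2, take $\epsilon=\kappa/n$. The privacy term $\kappa/\epsilon$ is then only $n$, yet $N=\tilde\Omega(\kappa^{1-2/r}n)$. As $r$ is arbitrary, the exponent of $\kappa$ in the term $\kappa n$ is optimal in both Theorem 3.3 and Theorem 4.2.

*Proof.* Set
$$B=\Big\lfloor\Big(\frac{c_rn^r}{4r\log n}\Big)^{1/(r-1)}\Big\rfloor,\qquad s=\Big\lfloor\frac{c_rn^2}{2B}\Big\rfloor.$$
For large $n$ we have $B\ge n$ and $128n/\kappa\le s\le n$, and the bound in Lemma 5.2 is at most $n^{-3r}$.

*The learner.* Let $\mathbb F$ be a sufficiently large finite field. Consider polynomials $\phi\in\mathbb F[X_1,\dots,X_B]$ of degree less than $r$ in each variable, and let
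$$V_\phi=\{(b,u,\phi|_{X_b=u}):b\in[B],\ u\in\mathbb F\setminus\{0\}\}.$$
The universe is $\bigcup_\phi V_\phi$, and the bin of a record is its first component. A *certificate for $\phi$* consists of $r$ distinct records of $V_\phi$ in one bin. By Lagrange interpolation in that variable, it is not a certificate for any other polynomial. Define
$$f(S)=4\eta\cdot\max\Big\{\Big(1-\frac{d_{V_\phi}(S)}s\Big)_+:\ \phi(0)=1,\ S\text{ contains a certificate for }\phi\Big\},$$
where an empty maximum is $0$.

*Regular samples.* Fix an arbitrary $P$. Call $\phi$ *active* in $S$ if $S$ contains a certificate for $\phi$ and $d_{V_\phi}(S)\le s$. Call $S$ *regular* if

- (i) every active polynomial has two certificates in disjoint positions, and
- (ii) at most one polynomial is active.

To bound the failure probability of (i), fix $r$ positions and condition on their entries. They form a certificate for at most one $\phi$. By Lemma 5.2 with $W=V_\phi$, the remaining entries have at most $s$ defects and no certificate with probability at most $n^{-3r}$.

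For (ii), fix two sets of $r$ positions and condition on entries that form certificates for $\phi\ne\phi'$. The set $W=V_\phi\cap V_{\phi'}$ contains no certificate. If both polynomials are active, then $d_W(S)\le d_{V_\phi}(S)+d_{V_{\phi'}}(S)\le2s$. Lemma 5.2, applied to the remaining entries, bounds this probability by $n^{-3r}$.

A union bound over positions shows that $S\sim P^n$ is irregular with probability at most $2n^{-r}$.

*Stability.* Suppose $S$ and $S'=S^{(1)}$ are regular and $f(S')>f(S)$. Let $\phi$ attain the maximum for $S'$, so $d_{V_\phi}(S')\le s-1$. By (i), some certificate for $\phi$ avoids position $1$. Thus $\phi$ is active in $S$, and $f(S')-f(S)\le4\eta/s$.

The strict increase also forces $d_{V_\phi}(S')<d_{V_\phi}(S)$. So position $1$ is redundant for the unique active polynomial of $S$. At most $2s$ positions are redundant for it, and by symmetry this event has probability at most $2s/n$. Therefore
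$$\mathbb E(f(S)-f(S'))^2\le2\Big(\frac{4\eta}s\Big)^2\frac{2s}n+(4\eta)^2\cdot4n^{-r}\le\frac{128\eta^2}{sn}\le\alpha^2.$$

*Two kinds of distribution.* Let $P_\phi$ be uniform on $V_\phi$. If $\phi(0)=0$, a sample from $P_\phi$ certifies no other polynomial, so $\mu(P_\phi)=0$. If $\phi(0)=1$, a sample has no defects with probability at least $0.9$, because $\mathbb F$ is large. Lemma 5.2 then gives $\mu(P_\phi)\ge4\eta(0.9-n^{-3r})\ge3\eta$.

*A coupling.* Draw independent uniform pairs $(b_i,u_i)$ for $i\in[N]$. Independently, draw $\phi_0$ uniformly subject to $\phi_0(0)=0$. Call $i$ *crowded* if at least $r$ of the indices have bin $b_i$. Set
$$\phi_1=\phi_0+\prod_{i\text{ not crowded}}\Big(1-\frac{X_{b_i}}{u_i}\Big).$$
The product has degree less than $r$ in each variable and equals $1$ at the origin. So, given the pairs, $\phi_1$ is uniform subject to $\phi_1(0)=1$. In particular, $\phi_1$ is independent of the pairs.

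For $j\in\{0,1\}$, let $D_j$ have records $(b_i,u_i,\phi_j|_{X_{b_i}=u_i})$. Given $\phi_j$, the dataset $D_j$ has law $P_{\phi_j}^N$. The product vanishes on the hyperplane of every uncrowded index, so $D_0$ and $D_1$ differ only at crowded indices. The expected number $H$ of these satisfies
$$H\le N(N/B)^{r-1}=O_r\big((N/n)^r\log n\big).$$

An accurate predictor's values on $D_0$ and $D_1$ differ by at least $\eta$ with probability at least $0.8$. Hence $\Delta H\ge0.8\eta$, proving Part 1.

For a private algorithm, one replacement changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Accuracy forces the overall output laws on $D_0$ and $D_1$ to be at distance at least $0.8$. Hence $3\epsilon H\ge0.8$, proving Part 2. ∎

## 6 Lower Bounds for Efficient Black-Box Algorithms

We now fix one query and take $U=[0,1]$. A *black-box algorithm* knows $n$, $\alpha$ and $\eta$, and accesses a deterministic learner only by evaluating $f$. It may do so on any sequences in $U^n$, including ones with repeated or synthetic records.

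**Theorem 6.1.** *Let $\eta\le1/20$, $1600\le\kappa\le n$ and $\delta\le\epsilon$. Suppose a black-box algorithm makes at most $q\ge1$ calls, and is $\eta$-accurate and $(\epsilon,\delta)$-differentially private for every $\alpha$-on-average stable $f$. Then*
$$N=\Omega\left(\frac{n\min\{\kappa,1/\epsilon\}+\sqrt{\kappa n}/\epsilon}{\log(qn)}\right).$$

For polynomial $q$, this is tight up to logarithms and a constant factor in the accuracy. Use Theorem 4.3 if $\kappa\le1/\epsilon$. Otherwise use sub-sample and aggregate, which takes $\tilde O(n/\epsilon)$ examples.

For example, take $\kappa=1600$ and $\epsilon=1/n$. Theorem 4.2 uses $\tilde O(n)$ examples, while polynomially many calls require $\tilde\Omega(n^{3/2})$. Any black-box algorithm that uses $\tilde O(n)$ examples must make $2^{\tilde\Omega(\sqrt n)}$ calls.

*Proof.* A *profile* is a nonincreasing function $g:\{0,\dots,n\}\to[0,1]$ that vanishes at arguments of at least $n/2$. In the *ideal run* for $g$, the input $D$ consists of $N$ independent uniform points of $[0,1]$, and a call $S$ is answered by $g(d_D(S))$. Let $R_g$ be the law of its output.

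We repeatedly use one observation. Suppose the oracle's definition involves finitely many additional independent uniform points, which affect only the calls containing them. Then almost surely no call ever contains one of them.

*Step 1: accuracy separates ideal runs.* Suppose $g(0)=3\eta$, and $S\mapsto g(d_V(S))$ is $\alpha$-on-average stable for every finite $V$. Let $V$ consist of $100(N+n)^2$ independent uniform points, and let $P$ be uniform on $V$. Then $\mu(P)\ge2.97\eta$. A dataset from $P^N$ has distinct entries with probability at least $0.99$. Conditioned on this, the observation shows that the run has the ideal law.

So an output from $R_g$ is at least $1.97\eta$ with probability at least $0.89$. For the zero profile, accuracy gives an output of at most $\eta$ with probability at least $0.9$. Thus
$$d_{\rm TV}(R_0,R_g)\ge0.79. \tag{5}$$
The profile $3\eta(1-2d/n)_+$ qualifies, since $6\eta/n\le\alpha$. If $N\le n/2$, every ideal call returns $0$, which contradicts (5). So $N>n/2$.

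*Step 2: privacy links ideal runs.* Put $\Lambda=\log(100qn)$ and $a=\min\{N,\lceil2N\Lambda/n\rceil\}\le4N\Lambda/n$. Call an ordered pair of profiles $(g,g')$ *linked* if, for all $A\subseteq W\subseteq U$ with $|W|\le2N$, the function
$$f_{W,A}(S)=\begin{cases}g'(d_W(S))&\text{if }S\text{ contains a point of }A,\\ g(d_W(S))&\text{otherwise}\end{cases}$$
is $\alpha$-on-average stable. We claim that a linked pair satisfies
$$d_{\rm TV}(R_g,R_{g'})\le3\epsilon a+\frac1{100n}. \tag{6}$$

Draw $D$ uniformly from $[0,1]^N$, and let $A$ be the entries at $a$ uniformly chosen distinct positions. Obtain $D'$ by replacing them with fresh uniform points, and set $W=D\cup D'$. With oracle $f_{W,A}$, privacy puts the output laws on $D$ and $D'$ within distance $3\epsilon a$.

On input $D'$, almost surely no call contains a point of $A$, so the output has law $R_g$. On input $D$, almost surely no call contains a point of $W\setminus D$. This run agrees with the ideal run for $g'$ unless the latter makes a call that contains more than $n/2$ distinct points of $D$ and misses $A$. The ideal run is independent of the chosen positions, so this has probability at most $1/(100n)$. Indeed, the probability is zero if $a=N$, and otherwise it is at most $qe^{-an/(2N)}$. This proves (6).

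*Step 3: many small links.* Let $g_c(d)=c(1-2d/n)_+$. Suppose $0\le c\le c'\le3\eta$ and $c'-c\le\alpha\sqrt n/2$. Redrawing one entry changes whether $S$ meets $A$ with probability $2P(A)(1-P(A))^n\le1/n$. For the pair $(g_c,g_{c'})$, the root mean square change of $f_{W,A}$ is therefore at most
$$6\eta/n+(c'-c)/\sqrt n\le\alpha.$$
So this pair is linked. We can pass from $c=0$ to $c=3\eta$ in $J\le7\sqrt{n/\kappa}\le n$ links. By (5) and (6), $3\epsilon aJ\ge0.78$. Hence
$$N=\Omega\big(\sqrt{\kappa n}/(\epsilon\Lambda)\big).$$

*Step 4: one large link.* Let $s=\lceil36n/\kappa\rceil\le n/2$ and $g(d)=3\eta(1-d/s)_+$. Redrawing entry $1$ increases $g(d_V(S))$ only if $d_V(S)\le s$ and position $1$ is redundant. The mean squared change is thus at most $2(3\eta/s)^2(2s/n)\le\alpha^2$, and (5) applies to $g$.

Let $t=c_2n^2/(2N)$. If $t<\max\{s,\log(3n^2)\}$, then $N=\Omega(\kappa n/\log n)$, using $\kappa\le n$.

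Otherwise, apply Lemma 5.2 with $r=2$ and $B=2N$, giving each point of $W$ its own bin. No certificate exists, so under every distribution $\Pr[d_W(S)\le s]\le3e^{-t}\le n^{-2}$. For the pair $(0,g)$, the function $f_{W,A}$ vanishes outside this event. Its mean squared change is at most $18\eta^2/n^2\le\alpha^2$, so the pair is linked. Now (5) and (6) give $3\epsilon a\ge0.78$, that is, $N=\Omega(n/(\epsilon\Lambda))$.

In both cases $N=\Omega(n\min\{\kappa,1/\epsilon\}/\Lambda)$. Together with Step 3, this proves the theorem. ∎
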